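# Treewidth-Decreasing Equivalences between Maximum a Posteriori Inference and Maximum Expected Utility Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum a posteriori inference in Bayesian networks (MAP) and the computation of the maximum expected utility in influence diagrams (MEU) are known to reduce to each other at the cost of four and five units of treewidth, respectively. We show that this cost can be made negative. For every constant $c$ and every fixed bound on the cardinalities of the variables, there are polynomial-time reductions in both directions that respect the bound and *decrease* the width of a given tree decomposition by $c$. The decrease stops only at width one, or at width two for binary variables. Under the nondeterministic strong exponential time hypothesis, neither a constant fraction of the width nor a superlogarithmic amount can be saved. For unrestricted cardinalities, we give simple reductions that cost two units in one direction and one in the other.

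**Keywords:** Bayesian networks, maximum a posteriori inference, influence diagrams, maximum expected utility, treewidth.

## 1 Introduction

The MAP problem asks for a most probable joint value of selected variables of a Bayesian network, when some of the other variables are observed and the rest are summed out. The MEU problem asks for a best strategy in an influence diagram, which is a Bayesian network equipped with decisions and utilities. Both problems are $\mathrm{NP}^{\mathrm{PP}}$-complete in general and NP-complete at bounded treewidth [19,8].

Mauá [14] made their equivalence constructive, reducing MAP of treewidth $\kappa$ to MEU of treewidth $\kappa+4$, and MEU of treewidth $\kappa$ to MAP of treewidth $\kappa+5$. He also asked for reductions that keep polytrees free of loops. The journal version [15] extends the study to set-valued parameters. The underlying transformations go back to Cooper [10] and to Mauá, de Campos and Zaffalon [16,17]. They add auxiliary variables to the given model, and so they do not lower its width. One can lower the width by merging variables, but this enlarges their domains and leaves the tables as large as before.

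In this work we lower the width without raising the bound on the cardinalities. Suppose the input has size $N$, cardinalities at most $z$, and a tree decomposition of width $\kappa$. Our main result (Theorem 5) gives, for every $c\ge0$, reductions in both directions that run in time $N^{O((c+1)\log z)}$. Their output has cardinalities at most $z$ and width at most

$$\max\{\kappa-c,\,1\}\quad\text{if } z\ge3,\qquad\qquad \max\{\kappa-c,\,2\}\quad\text{if } z=2 .$$

Both the optimal value and an optimal solution are recovered. The exponent of the running time does not depend on $\kappa$. This is the essential point, because for bounded $\kappa$ reductions between the decision problems already follow from NP-completeness.

The proof writes variable elimination as an expression over linear operators, and balances it in the manner of Brent [4]. It then expands a few coordinates into blocks, and evaluates the result by the register method of Ben-Or and Cleve [1], which we extend to the branchings of a tree decomposition. The expansion duplicates the optimized variables, and a numerical penalty of constant width forces the copies to agree. The closest analogue we know is the simulation of $k$ additional qubits by Bravyi, Smith and Smolin [3]. Its cost is $2^{O(kd)}$ times a polynomial, where $d$ bounds the number of two-qubit gates on each qubit. We need no such sparsity assumption.

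We first review graphs (Sec. 2), Bayesian networks (Sec. 3) and influence diagrams (Sec. 4). We then give direct reductions, valid for all cardinalities, from MAP to MEU with width $\kappa+2$ (Sec. 5) and from MEU to MAP with width $\kappa+1$ (Sec. 6). Next we show how to decrease large widths (Sec. 7) and small widths (Sec. 8). The latter construction also maps polytrees to polytrees. We combine these results and prove a lower bound (Sec. 9), and close with the remaining limitations (Sec. 10).

## 2 Concepts from Graph Theory

We write $\mathrm{pa}(X)$ for the parents of a node $X$ in a directed acyclic graph (DAG), and $\mathrm{fa}(X)=\mathrm{pa}(X)\cup\{X\}$ for its family. A *polytree* is a DAG without undirected cycles.

A *tree decomposition* of a collection of sets of variables is a tree whose nodes carry sets called *bags*. Each set of the collection must lie in some bag, and the bags containing any given variable must form a nonempty subtree. The *width* is the largest size of a bag minus one, and the *treewidth* is the least possible width. In a rooted decomposition, $\mathrm{top}(X)$ is the highest node whose bag contains $X$.

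We often need to collect quantities that are spread over a decomposition. An *accumulation scheme* for sets $\mathbf S_1,\dots,\mathbf S_q$ is a rooted tree of new variables, called *accumulators*. The children of an accumulator are its *inputs*. There are three kinds of accumulator:

- a *start* $A$ has no input;
- a *step* $A$ has one input $A'$ and reads one set $\mathbf S_i$;
- a *join* $A$ has two inputs $A',A''$.

Each index $i$ is read by exactly one step. The root is denoted by $A^*$.

**Lemma 1.** *Suppose each $\mathbf S_i$ lies in a bag of a given decomposition of width $\kappa$. In polynomial time one can construct an accumulation scheme and a decomposition of width at most $\kappa+2$ that covers every old bag, the set $\{A,A'\}\cup\mathbf S_i$ of every step, and the set $\{A,A',A''\}$ of every join.*

*Proof.* Contract edges between nested bags until none remain. Adjacent bags now share at most $\kappa$ variables. Root the tree and assign each $\mathbf S_i$ to a bag that contains it.

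Process the bags from the leaves up. The *items* of a bag $\mathbf B$ are its assigned sets and its child bags; number them $1,\dots,p$. Create accumulators $A_0,\dots,A_p$, where $A_0$ is a start, and replace $\mathbf B$ by the path
$$\mathbf B\cup\{A_0\},\quad \mathbf B\cup\{A_0,A_1\},\quad\dots,\quad \mathbf B\cup\{A_{p-1},A_p\}.$$
If item $j$ is a set, let $A_j$ be a step that reads it and has input $A_{j-1}$. If item $j$ is a child $\mathbf B'$ with last accumulator $A'$, let $A_j$ join $A_{j-1}$ and $A'$. In that case, connect $\mathbf B\cup\{A_{j-1},A_j\}$ to the last bag of the child's path through the new bag $(\mathbf B\cap\mathbf B')\cup\{A_{j-1},A_j,A'\}$.

Every variable occupies a subtree, and every bag has at most $\kappa+3$ elements. □

## 3 Bayesian Networks and the MAP Problem

All variables have finite domains. Numbers are rationals written in binary, and functions are given as tables. We write $[\,\cdot\,]$ for the 0/1 value of a condition, and put $\|f\|=\max\{1,\max|f|\}$.

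A Bayesian network is a DAG with a table $P(X\mid\mathrm{pa}(X))$ at each node. The product of the tables is its joint distribution. Given MAP variables $\mathbf M$ and evidence $\mathbf E=\mathbf e$, the MAP problem is to maximize $P(\mathbf M=\mathbf m,\mathbf E=\mathbf e)$ over $\mathbf m$. A decomposition of the network is a tree decomposition of its families, or equivalently of its moral graph.

It is convenient to allow unnormalized tables of either sign. A *factor model* $\Phi$ has *max variables* $\mathbf M$, *sum variables* $\mathbf H$, and factors $f_1,\dots,f_q$ with scopes $\mathbf S_i\subseteq\mathbf M\cup\mathbf H$. Its objective is
$$F_\Phi(\mathbf m)=\sum_{\mathbf h}\prod_{i=1}^q f_i(\mathbf m,\mathbf h).$$
A decomposition of $\Phi$ is a tree decomposition of the scopes. A MAP instance is a factor model with the same decomposition: treat each evidence variable as a sum variable with a unary indicator factor.

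De Campos showed that MAP is NP-hard in binary polytrees [5] and in ternary trees [6]. A later account of its complexity is given in [7].

## 4 Influence Diagrams and the MEU Problem

An influence diagram is a DAG of chance, decision and value variables. A chance variable $C$ has a table $P(C\mid\mathrm{pa}(C))$. A value variable $V$ is childless and has a utility table $U_V(\mathrm{pa}(V))$. A *strategy* gives each decision variable a value as a function of its parents; randomization brings no advantage. The MEU problem is to maximize the expectation of $\sum_VU_V$ over strategies. Perfect recall is not assumed.

As in [14], a decomposition of a diagram covers the families of the chance and decision variables and the parent sets of the value variables. We count the length of a strategy in the size of the instance, which corresponds to the assumption in [14] that strategies have polynomial length. In binary polytrees, MEU is polynomial with one value variable and NP-hard with many [18].

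Every instance of either problem comes with a decomposition, and our reductions output one. For fixed treewidth, an optimal decomposition can be found in linear time [2]. Throughout, $N$ is the size of the input including its decomposition, $\kappa$ is the width, and $z$ bounds the cardinalities, with $2\le z\le N$. Variable elimination evaluates any given solution in time $z^\kappa N^{O(1)}$.

Let $Q$ be the product of all denominators in an instance $I$. The value of every solution of $I$ is a multiple of $1/Q$. A *reduction* computes an instance $I'$ and rationals $\alpha>0$ and $\beta$ with
$$|\mathrm{opt}(I)-\alpha\,\mathrm{opt}(I')-\beta|<\frac1{2Q},$$
and converts any optimal solution of $I'$ into an optimal solution of $I$. Thus $\mathrm{opt}(I)$ is recovered without error by rounding. The reduction is *affine* if $\mathrm{opt}(I)=\alpha\,\mathrm{opt}(I')+\beta$.

*Remark 1.* Suppose $G$ takes values in $\frac1Q\mathbb Z$ and $|\tilde G-G|<1/(2Q)$ everywhere on a finite set. Then every maximizer of $\tilde G$ maximizes $G$, and the two maxima differ by less than $1/(2Q)$.

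## 5 Reducing MAP to MEU

The following construction applies to every factor model. Negative factors will be needed in Sec. 7.

**Transformation 1.** *Take a factor model $\Phi$ and the scheme of Lemma 1 for its scopes.*

1. *Make the max variables parentless decisions, and the sum variables uniform root chance variables.*
2. *Make the accumulators chance variables with values $\pm1$. A start equals $1$, and a join equals the product of its inputs. A step has parents $\{A'\}\cup\mathbf S_i$ and*
$$P(A=A'\mid A',\mathbf S_i)=\tfrac12\bigl(1+f_i(\mathbf S_i)/\|f_i\|\bigr).$$
3. *Add one value variable with utility $bA^*$, where $b=|\mathrm{dom}(\mathbf H)|\prod_i\|f_i\|$.*

**Theorem 1.** *Transformation 1 takes polynomial time, adds only binary variables, and increases the width by at most two. The strategy $\mathbf m$ has expected utility $F_\Phi(\mathbf m)$. In particular, there is an affine reduction from MAP to MEU with width at most $\kappa+2$.*

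*Proof.* Fix $\mathbf m$ and $\mathbf h$. The inputs of a join are then independent, as they depend on disjoint sets of accumulators. By induction, the mean of an accumulator is the product of $f_i/\|f_i\|$ over the steps in its subtree. Averaging over $\mathbf h$ gives $\mathbb E[bA^*\mid\mathbf m]=F_\Phi(\mathbf m)$. Lemma 1 covers all new families. □

*Remark 2.* Suppose a diagram has parentless decisions $\mathbf M$ and one value variable, whose utility is $+b$ or $-b$ according to the state of a binary chance variable, with $b>0$. Make the decisions uniform MAP variables and observe the state that pays $+b$, as in [10]. A strategy of expected utility $u$ becomes a configuration of probability $(1+u/b)/(2|\mathrm{dom}(\mathbf M)|)$. This is an affine reduction to MAP with the same decomposition.

## 6 Reducing MEU to MAP

We first multiply a product of factors by a sum of local terms.

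**Transformation 2.** *Take a factor model and functions $u_1,\dots,u_q$ whose scopes $\mathbf S_i$ lie in bags. Add the accumulators of Lemma 1 as sum variables with values $0,1$, and add the following factors:*

1. *$[A=0]$ for each start;*
2. *$[A=A']+[A'=0,A=1]\,u_i(\mathbf S_i)$ for each step;*
3. *$[A=A'+A'']$ for each join;*
4. *$[A^*=1]$.*

**Lemma 2.** *Transformation 2 increases the width by at most two. For each configuration of the old variables, the product of the new factors, summed over the accumulators, equals $\sum_iu_i$.*

*Proof.* Multiply the factors of items 1–3 in the subtree of $A$, and sum out the accumulators strictly below $A$. By induction, the result is $1$ at $A=0$, and at $A=1$ it is the sum of the $u_i$ read in that subtree. Item 4 selects the latter value at the root. The width bound is Lemma 1. □

As in [17], we represent a decision rule by one variable for each configuration of the parents.

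**Lemma 3.** *An influence diagram can be converted in polynomial time into a factor model of width at most $\kappa+2$ and cardinalities at most $z$. The configurations of its max variables are the strategies, and its objective is the expected utility. The factors are nonnegative if the utilities are.*

*Proof.* Make all chance and decision variables sum variables, keep the probability tables as factors, and apply Transformation 2 to the utilities. Then, for each decision $D$ and configuration $\pi$ of its parents, add a max variable $M_{D,\pi}$ with the domain of $D$, and the factor
$$1-[\mathrm{pa}(D)=\pi,\ D\ne M_{D,\pi}].\tag{1}$$
The product of these factors over $\pi$ is the indicator that $D$ follows the rule $\pi\mapsto M_{D,\pi}$. By Lemma 2, the objective is the expected utility. Each factor (1) is covered by a new leaf bag $\mathrm{fa}(D)\cup\{M_{D,\pi}\}$, which has at most $\kappa+2$ elements. □

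**Lemma 4.** *A factor model $\Phi$ with nonnegative factors and width $\kappa$ can be converted in polynomial time into a MAP instance of width at most $\kappa$. The new variables are binary, and $P(\mathbf m,\mathbf e)=\gamma F_\Phi(\mathbf m)$ for a known $\gamma>0$.*

*Proof.* Multiply together factors with equal scopes. Root the decomposition and order the variables by nondecreasing depth of $\mathrm{top}(X)$.

Suppose a factor $f$ has a scope $\mathbf S$ of size $\kappa+1$, and let $X$ be the last variable of $\mathbf S$. For each $Y\in\mathbf S$, the node $\mathrm{top}(X)$ lies on the path from a bag containing $\mathbf S$ to $\mathrm{top}(Y)$. Hence the bag at $\mathrm{top}(X)$ contains $\mathbf S$, and so equals it. Different scopes of this size therefore have different last variables. Write
$$f=P(X\mid\mathbf S\setminus\{X\})\cdot\textstyle\sum_Xf,$$
taking the conditional distribution uniform where the sum vanishes. Use this distribution as the table of $X$, and replace $f$ by $\sum_Xf$. All arcs follow the order, so they form a DAG. Make the variables that received no table uniform roots.

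Every remaining factor $f$ has at most $\kappa$ arguments. Give these arguments a binary child that is true with probability $f/\|f\|$, and observe it to be true. Its family is a new leaf bag of size at most $\kappa+1$. The joint probability of the old variables and the evidence is a known positive multiple of the product of the original factors. □

One more unit is saved by viewing additive utility as a limit of multiplicative utility, a familiar device in planning as inference (see, e.g., [13]). Let $e_t$ be the elementary symmetric polynomial of degree $t$. For $0<\delta\le1$, expanding the product gives
$$\Bigl|\prod_i(1+\delta y_i)-\sum_{t=0}^d\delta^te_t(y)\Bigr|\le\delta^{d+1}\prod_i(1+|y_i|).\tag{2}$$

**Theorem 2.** *There are polynomial-time reductions from MEU to MAP with cardinalities at most $z$: an affine one with width at most $\kappa+2$, and one with width at most $\kappa+1$.*

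*Proof.* For the first, add constants to make the utilities nonnegative, and apply Lemmas 3 and 4.

For the second, put $\delta=1/(8Q\prod_V(1+\|U_V\|))$. In the proof of Lemma 3, replace Transformation 2 by the positive factors $1+\delta U_V$. Only the leaf bags for (1) are new, so the width is at most $\kappa+1$. The objective $F$ is the expectation of $\prod_V(1+\delta U_V)$ under the given strategy. By (2) with $d=1$, the number $(F-1)/\delta$ is within $1/(8Q)$ of the expected utility. Apply Lemma 4 and Remark 1. □

## 7 Reducing Large Treewidth

Let $\Omega=\{1,\dots,z\}$. We consider linear operators on the functions $g:\Omega^k\to\mathbb Q$, and write $\mathbf 1$ for the constant function one. The operators may depend on *parameters* with values $0,1$. They are always handled symbolically, never as matrices.

A *$k$-expression* is built from two kinds of atoms:

- $\lambda\mathsf I$, where $\mathsf I$ is the identity and $\lambda$ is a rational number or a parameter;
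- $\mathsf E_{l,a,b}$, for $1\le l\le k$ and $a,b\in\Omega$, defined by $(\mathsf E_{l,a,b}\,g)(x)=[x_l=a]\,g(x^{l\leftarrow b})$. Here $x^{l\leftarrow b}$ is $x$ with coordinate $l$ set to $b$.

The operations are the sum $\mathsf A+\mathsf B$, the composition $\mathsf A\mathsf B$, and $\Delta(\mathsf A)$, which is pointwise multiplication by the function $\mathsf A\mathbf 1$. The *depth* of an expression is the height of its syntax tree. An expression of depth $d$ has fewer than $2^{d+1}$ nodes. Long sums and products are always bracketed in a balanced way.

Given a factor model, introduce a parameter $\theta_{M,b}$ for each max variable $M$ and each of its values $b$, like the indicators of [11]. A configuration $\mathbf m$ defines the setting $\theta(\mathbf m)$ in which $\theta_{M,b}=[m_M=b]$.

**Lemma 5.** *Let $\Phi$ be a factor model of size at most $N$ whose bags have at most $k\le N$ elements. In polynomial time one can construct a $k$-expression $\mathsf B$ of depth $O(\log N)$ such that $\mathsf B\mathbf 1=F_\Phi(\mathbf m)\mathbf 1$ at $\theta(\mathbf m)$, for every $\mathbf m$.*

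*Proof.* Regard each domain as a subset of $\Omega$. Root the decomposition and duplicate bags so that every node has zero or two children and is assigned at most one factor. Working downwards, give each variable $X$ a coordinate $l(X)\le k$, so that the variables of each bag have distinct coordinates. This is possible because the variables of a bag that already have coordinates all belong to its parent.

For a factor $f$ with scope $\mathbf S$ and for a variable $X$, define
$$\mathsf D_f=\sum_{\mathbf a\in\mathrm{dom}(\mathbf S)}f(\mathbf a)\prod_{Y\in\mathbf S}\mathsf E_{l(Y),a_Y,a_Y},\qquad
\mathsf S_X=\sum_{a\in\Omega}\ \sum_{b\in\mathrm{dom}(X)}\lambda_{X,b}\,\mathsf E_{l(X),a,b},$$
where $\lambda_{X,b}$ is $1$ for a sum variable and $\theta_{X,b}$ for a max variable. The operator $\mathsf D_f$ multiplies by $f$, extended by zero. At $\theta(\mathbf m)$, the operator $\mathsf S_X$ sums out a sum variable, or substitutes the value of a max variable. Its output does not depend on coordinate $l(X)$.

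For a node $v$ with factor $f$, let $\mathsf A_v=\bigl(\prod_{X:\,\mathrm{top}(X)=v}\mathsf S_X\bigr)\mathsf D_f$, using $\mathsf I$ for $\mathsf D_f$ if there is no factor. This expression has depth $O(\log N)$. Put
$$\mu_v=\mathsf A_v\Bigl(\prod_{u\text{ child of }v}\mu_u\Bigr),$$
where the product is pointwise and the empty product is $\mathbf 1$. By induction, $\mu_v$ depends only on the coordinates of the variables shared with the parent bag, and on their domains it is the usual message of variable elimination. At the root it is the constant $F_\Phi(\mathbf m)$.

It remains to balance this computation. Let $|v|$ be the number of nodes in the subtree of $v$. We construct expressions $\mathsf T(v)$, of *weight* $|v|$, with $\mathsf T(v)\mathbf 1=\mu_v$. For $u$ in the subtree of $v$ we also construct $\mathsf C(v,u)$, of weight $|v|-|u|$, with $\mathsf C(v,u)\mu_u=\mu_v$. Take $\mathsf T(v)=\mathsf A_v$ at a leaf, and $\mathsf C(v,v)=\mathsf I$.

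For $\mathsf T(v)$ of weight $w\ge3$, let $p$ be the deepest node in the subtree of $v$ with $|p|>w/2$, and let $q,q'$ be its children. Set
$$\mathsf T(v)=\mathsf C(v,p)\,\mathsf A_p\,\Delta(\mathsf T(q))\,\mathsf T(q').$$
All three recursive terms have weight at most $w/2$.

For $\mathsf C(v,u)$ of weight $w>0$, let $p$ be the last node on the path from $v$ to $u$ with $|v|-|p|\le w/2$. Then $p\ne u$. Let $p'$ be the next node on the path and $q$ the other child of $p$. Set
$$\mathsf C(v,u)=\mathsf C(v,p)\,\mathsf A_p\,\Delta(\mathsf T(q))\,\mathsf C(p',u).$$
Both $\mathsf C$ terms on the right have weight at most $w/2$, and $\mathsf T(q)$ has weight less than $w$.

Thus the weight halves every two levels of recursion, and each level adds at most three to the depth. Take $\mathsf B=\mathsf T(\text{root})$. □

We now remove $s$ coordinates. A coordinate may carry many different variables, so conditioning on all of them could take exponential time. The small depth avoids this cost.

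**Lemma 6.** *Let $\mathsf B$ be an $(r+s)$-expression of depth $d$, and fix $u_0\in\Omega^s$. There is an $r$-expression $\mathsf B'$ of depth at most $d'=(d+1)(1+\lceil s\log_2z\rceil)$ such that $(\mathsf B'\mathbf 1)(x)=(\mathsf B\mathbf 1)(x,u_0)$ for all $x\in\Omega^r$ and all parameter values. It can be constructed in time polynomial in $2^{d'}$ and the length of $\mathsf B$.*

*Proof.* Split a function $g$ into the functions $g_u=g(\cdot,u)$, for $u\in\Omega^s$. An operator $\mathsf A$ then has blocks $\mathsf A_{uv}$ with $(\mathsf Ag)_u=\sum_v\mathsf A_{uv}g_v$.

The blocks of atoms are atoms. Indeed, $\lambda\mathsf I$ and $\mathsf E_{l,a,b}$ with $l\le r$ are block diagonal, with the same atom on the diagonal. For $l>r$, each block of $\mathsf E_{l,a,b}$ is $\mathsf I$ or $0\mathsf I$. Moreover,
$$(\mathsf A+\mathsf C)_{uv}=\mathsf A_{uv}+\mathsf C_{uv},\qquad
(\mathsf A\mathsf C)_{uv}=\sum_t\mathsf A_{ut}\mathsf C_{tv},\qquad
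\Delta(\mathsf A)_{uu}=\Delta\Bigl(\sum_t\mathsf A_{ut}\Bigr),$$
and the other blocks of $\Delta(\mathsf A)$ are zero. Each rule replaces one level by at most $1+\lceil s\log_2z\rceil$ levels. Take $\mathsf B'=\sum_v\mathsf B_{u_0v}$. □

The next lemma turns an expression back into a factor model, at a cost in width that is independent of the depth. Rules 4 and 5 in its proof are those of Ben-Or and Cleve [1].

**Lemma 7.** *Let $\mathsf B$ be an $r$-expression of depth $d$. In time polynomial in $4^d$, $r$, $z$ and the length of $\mathsf B$, one can construct a factor model $\Psi$ of width at most $r+5$ and cardinalities at most $z$. Its max variables are binary, and each is labelled by a parameter. For every setting of the parameters, giving each max variable the value of its label yields*
$$F_\Psi=z^{-r}\sum_{x\in\Omega^r}(\mathsf B\mathbf 1)(x).$$

*Proof.* A *register variable* has values $1,2,3,4$ and stands for a pair of binary sum variables. A *fragment* is a factor model with a decomposition and an *interface*. The interface consists of a register variable $Y$ and sum variables $X_1,\dots,X_r$ with domain $\Omega$, all lying in one designated bag.

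Fix the parameters and give the max variables the values of their labels. The *content* of a fragment is $(g_1,g_2,g_3,g_4)$, where $g_y(x)$ is the product of its factors at $Y=y$ and $X=x$, summed over the sum variables outside the interface. The *initial fragment* has only an interface and the factor $[Y=1]$. Its content is $(\mathbf 1,0,0,0)$.

For $i\ne j$ and $\sigma=\pm1$, we define a procedure $R(i,j,\sigma,\mathsf A)$. It extends any fragment so that its content changes by
$$g_i\leftarrow g_i+\sigma\,\mathsf Ag_j,\tag{3}$$
with the other components unchanged. Below, primed variables are new, and they replace their unprimed versions in the interface.

1. If $\mathsf A=\lambda\mathsf I$, add the factor $[Y'=Y]+\sigma\lambda\,[Y'=i,\,Y=j]$. If $\lambda$ is a parameter, use in its place a new max variable labelled $\lambda$.
2. If $\mathsf A=\mathsf E_{l,a,b}$, add the factor
$$[Y'=Y,\,X_l'=X_l]+\sigma\,[Y'=i,\,Y=j,\,X_l'=a,\,X_l=b].$$
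3. If $\mathsf A=\Delta(\mathsf A_1)$, apply $R(2,1,1,\mathsf A_1)$ to a separate initial fragment. Call its final register variable $Z$, and identify its other final interface variables with $X_1,\dots,X_r$. Add the factor
$$[Y'=Y,\,Z=1]+\sigma\,[Y'=i,\,Y=j,\,Z=2].$$
4. If $\mathsf A=\mathsf A_1+\mathsf A_2$, apply $R(i,j,\sigma,\mathsf A_1)$ and then $R(i,j,\sigma,\mathsf A_2)$.
5. If $\mathsf A=\mathsf A_1\mathsf A_2$, choose $t\notin\{i,j\}$ and apply, in this order,
$$R(i,t,-\sigma,\mathsf A_1),\quad R(t,j,1,\mathsf A_2),\quad R(i,t,\sigma,\mathsf A_1),\quad R(t,j,-1,\mathsf A_2).$$

We verify (3) by induction on $\mathsf A$. In rules 1 and 2, it follows by summing out the variables that leave the interface. In rule 3, the separate fragment has content $(\mathbf 1,\mathsf A_1\mathbf 1,0,0)$. The two fragments share only $X_1,\dots,X_r$, so their internal sums factorize, and the new content is
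$$g'_y(x)=g_y(x)+\sigma\,[y=i]\,(\mathsf A_1\mathbf 1)(x)\,g_j(x).$$
Rule 4 is immediate. Rule 5 restores $g_t$, and adds to $g_i$ the function
$$-\sigma\mathsf A_1g_t+\sigma\mathsf A_1(g_t+\mathsf A_2g_j)=\sigma\mathsf A_1\mathsf A_2g_j .$$

Each use of rules 1–3 adds one bag, which consists of the old interface and the scope of the new factor. This bag is attached to the designated bag, or to both designated bags in rule 3, and becomes the new designated bag. The result is a tree decomposition. Counting each register variable twice, the bag has at most $r+6$ elements.

Apply $R(2,1,1,\mathsf B)$ to the initial fragment, which takes fewer than $4^{d+1}$ calls. Finally add the factor $z^{-r}[Y=2]$. □

Lemma 7 says nothing about configurations in which variables with the same label disagree. Enforcing agreement by equality factors could destroy the width bound, so we use the classical aggregation behind reductions to knapsack [12].

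*Remark 3.* Let $\ell_1,\dots,\ell_p$ be affine forms with integer coefficients in 0/1 variables. Let the integer $B$ exceed the sum of the absolute coefficients of each form, including its constant term. Then $L=\sum_tB^{t-1}\ell_t$ vanishes exactly when all the $\ell_t$ do. Indeed, if $L=0$, the first nonzero $\ell_t$ would be divisible by $B$.

**Theorem 3.** *Let $\Phi$ be a factor model of size at most $N$ and cardinalities at most $z$. Suppose its bags have at most $r+s\le N$ elements, where $r\ge0$ and $s\ge1$. In time $N^{O(s\log z)}$ one can construct a number $K$ and a factor model $\Phi'$, of width at most $r+10$ and cardinalities at most $z$, such that*
$$\max F_{\Phi'}=\max F_\Phi+K.$$
*A maximizer of $F_\Phi$ can be read off any maximizer of $F_{\Phi'}$.*

*Proof.* Lemmas 5–7 give, within the stated time, a model $\Psi$ of width at most $r+5$. Its objective equals $F_\Phi(\mathbf m)$ when the max variables are set according to $\theta(\mathbf m)$.

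Add the parameters themselves as max variables, each in its own leaf bag. Consider the equations stating that every labelled variable equals its label, and that $\sum_b\theta_{M,b}=1$ for every $M$. Their solutions correspond bijectively to the configurations $\mathbf m$. Aggregate them into $L=0$ by Remark 3.

Let $h$ be the number of configurations of the sum variables of $\Psi$, and put $K=1+h\prod_f\|f\|$, where $f$ ranges over the factors of $\Psi$. Then $F_\Psi+K>0$ at every configuration, consistent or not. Add a 0/1 sum variable $O$ to all bags. Replace each factor $f$ by $Of+1-O$, and add the factor $O+(1-O)K/h$. The objective becomes $F_\Psi+K$, and the width is at most $r+6$.

Both $1+L$ and $1-L$ are sums of functions of at most one max variable. Apply Transformation 2 once for each. The resulting model $\Phi'$ has width at most $r+10$ and objective
$$F_{\Phi'}=(F_\Psi+K)(1-L^2).$$
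If $L=0$, this is the positive number $F_\Phi(\mathbf m)+K$ for the corresponding $\mathbf m$. Otherwise $L^2\ge1$, and it is at most zero. All numbers used have length polynomial in the size of $\Psi$. □

## 8 Reducing Small Treewidth

When the width is small, solutions can be evaluated by a small circuit. We encode that circuit in a chain. The product chain in part (b) follows the idea of the hardness proofs in [5,18].

**Theorem 4.** *An instance of either problem can be reduced, in time $(z^\kappa N)^{O(1)}$, both to MAP and to MEU, in each of the following ways:*

- *(a) by an affine reduction, with binary variables and width at most three;*
- *(b) with binary variables, a polytree, and width at most two;*
- *(c) with cardinalities at most three and width one.*

*Proof.* Encode solutions by bit strings of a fixed length, in such a way that every string denotes a solution. Variable elimination and the standard simulation of algorithms by circuits give, within the stated time, a NAND circuit that outputs $Q$ times the value of the solution, in two's complement.

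Introduce a 0/1 variable for each input and each gate. A gate $o$ with inputs $u,v$ is correct exactly when $u+v+2o-2-y=0$ for some additional 0/1 variable $y$. Call all these variables $x_1,\dots,x_n$, and aggregate the equations by Remark 3 into $L(x)=a_0+\sum_ja_jx_j=0$.

When $L(x)=0$, the value of the encoded solution is a linear form $J(x)$ with coefficients in $\frac1Q\mathbb Z$. Let the integer $K$ exceed the sum of their absolute values, and put $G=J-KL^2$. Every maximizer of $G$ satisfies $L=0$ and encodes an optimal solution, and $\max G$ is the optimal value. Since $x_j^2=x_j$, we can compute coefficients $g_j$ with
$$G(x)=g_0+\sum_jg_jx_j-2K\sum_{i<j}a_ia_jx_ix_j .$$
In the diagrams below, $x_j$ is the value of a parentless decision $D_j$.

**(a)** A chance variable can be given any function $\varphi$ of its parents as its conditional mean, by taking its two values to be $\pm\|\varphi\|$. In this way define binary variables $W_j,W'_j$, where $W_0$ and $W_0'$ are roots with means $0$ and $g_0$, and
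$$\mathbb E[W_j\mid W_{j-1},D_j]=W_{j-1}+a_jD_j,$$
$$\mathbb E[W'_j\mid W'_{j-1},W_{j-1},D_j]=W'_{j-1}+D_j(g_j-2Ka_jW_{j-1}).$$
All their values have polynomial length. By linearity, $W_j$ has mean $\sum_{1\le i\le j}a_ix_i$ and $W'_n$ has mean $G(x)$. Take $W'_n$ as the only utility. The bags $\{W_{j-1},W'_{j-1},D_j,W'_j\}$ and $\{W_{j-1},D_j,W'_j,W_j\}$, for $j=1,\dots,n$, form a path decomposition of width three. Remark 2 gives the MAP instance.

**(b)** Put $\varepsilon=1/(8KQ\prod_{j=1}^n(1+|a_j|))$ and $t(x)=\prod_{j=1}^n(1+\varepsilon a_jx_j)$. By (2) with $d=2$, the function
$$\tilde G(x)=g_0+\sum_j\Bigl(g_j+\frac{2Ka_j}{\varepsilon}\Bigr)x_j-\frac{2K}{\varepsilon^2}\bigl(t(x)-1\bigr)$$
is within $1/(4Q)$ of $G(x)$. Define 0/1 chance variables by $W_0=1$ and
$$P(W_j=1\mid W_{j-1},D_j)=W_{j-1}(1+\varepsilon a_jD_j)/2 .$$
Then $P(W_n=1\mid x)=2^{-n}t(x)$. Add value variables with utilities
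$$u_j=\Bigl(g_j+\frac{2Ka_j}{\varepsilon}\Bigr)D_j\quad(1\le j\le n),\qquad u_0=g_0-\frac{2K}{\varepsilon^2}(2^nW_n-1).$$
The diagram is a polytree of width two, and its expected utility is $\tilde G(x)$. By Remark 1 this is a reduction to MEU.

For MAP, make the $D_j$ uniform MAP variables, and put $\delta=1/(8Q\prod_{j=0}^n(1+\|u_j\|))$. Replace each value variable by a binary variable that is true with probability $(1+\delta u_j)/2$ and is observed to be true. The graph does not change. By (2), the number $(2^{2n+1}P(x,\mathbf e)-1)/\delta$ is within $1/(8Q)$ of $\tilde G(x)$, and hence within $3/(8Q)$ of $G(x)$. Remark 1 applies again.

**(c)** Modify the models of (b). Insert a variable $Z_j$ with values $0,1,\bot$ and parent $W_{j-1}$, and make it the only parent of $W_j$. Let $P(W_j=1\mid Z_j)$ be zero if $Z_j=\bot$, and $(1+\varepsilon a_jZ_j)/2$ otherwise.

For MAP, let $Z_j$ be $\bot$ if $W_{j-1}=0$, and a fair bit otherwise. Make $D_j$ a child of $Z_j$ that is a fair bit if $Z_j=\bot$, and equals $Z_j$ otherwise. Summing out $Z_j$ restores the product $P(D_j)P(W_j\mid W_{j-1},D_j)$ of (b). So the objective is unchanged, and the network is now a tree.

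For MEU, make $Z_j$ a decision and keep $D_j$ parentless. For each $j$ add two value variables. The first has parents $W_{j-1},Z_j$, and pays $-\Gamma$ if exactly one of $W_{j-1}=0$ and $Z_j=\bot$ holds. The second has parents $Z_j,D_j$, and pays $-\Gamma$ if $Z_j\notin\{\bot,D_j\}$. Both pay zero otherwise.

A strategy that selects $x$ and is penalized with probability zero has expected utility $\tilde G(x)$, and every $x$ has such a strategy. Any other strategy is penalized with probability at least $1/Q'$, where $Q'$ is the product of the denominators in the probability tables. If $\Gamma>2Q'\sum_j\|u_j\|$, its expected utility is less than $-\sum_j\|u_j\|\le\min\tilde G$, so it is not optimal.

The pairs to be covered are $\{W_{j-1},Z_j\}$, $\{Z_j,W_j\}$ and $\{Z_j,D_j\}$. They are the edges of a tree, so the width is one. □

**Corollary 1.** *MAP in polytrees and MEU in polytrees reduce to each other in polynomial time, whatever the cardinalities and in-degrees.*

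*Proof.* The proof of Theorem 4 uses the width only to evaluate solutions. In a polytree, evaluation takes time polynomial in the sizes of the tables. Apply part (b). □

## 9 Equivalences That Decrease Treewidth

We can now prove the main result.

**Theorem 5.** *Let $c\ge0$ and $z\ge2$ be integers. For instances with cardinalities at most $z$, there are reductions from MAP to MEU and from MEU to MAP that run in time $N^{O((c+1)\log z)}$, keep the cardinalities at most $z$, and output a decomposition of width at most*
$$\max\{\kappa-c,1\}\quad\text{if }z\ge3,\qquad\qquad\max\{\kappa-c,2\}\quad\text{if }z=2.$$
*There are also affine reductions with the same bounds on time and cardinalities, and with width at most $\max\{\kappa-c,3\}$.*

*Proof.* If $\kappa<c+12$, apply Theorem 4.

Otherwise, write the input as a factor model of polynomial size whose bags have at most $\kappa+3$ elements. For MAP this is immediate, and for MEU it is Lemma 3. Apply Theorem 3 with $r=\kappa-c-12$ and $s=c+15$. The resulting model has width at most $\kappa-c-2$. Theorem 1 turns it into an influence diagram of width at most $\kappa-c$, and Remark 2 turns that diagram into a MAP instance of the same width. Every step is affine, recovers optimal solutions, and keeps the cardinalities at most $z$. □

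Instances of width zero are solvable in polynomial time, so the floor of one cannot be lowered unless P = NP.

The saving itself is limited by the *nondeterministic strong exponential time hypothesis* (NSETH) of Carmosino et al. [9]. It states that for every $\eta>0$ there is a $k$ such that unsatisfiability of $k$-CNF formulas with $n$ variables cannot be recognized in nondeterministic time $O(2^{(1-\eta)n})$.

**Theorem 6.** *Assume NSETH, and let $c_0$ be a constant. In neither direction is there a polynomial-time reduction that maps all binary instances to binary instances with a decomposition of width at most*

- *(i) $(1-\eta)\kappa+c_0$, for a constant $0<\eta<1$; or*
- *(ii) $\max\{\kappa-g(N),c_0\}$, for a function $g$ with $g(N)/\log N\to\infty$.*

*Proof.* Take a $k$-CNF formula with $n$ variables and no repeated clause. Represent its variables by uniform binary roots. Add a chain of deterministic binary variables, the $i$th of which is true when one of the first $i$ clauses is false. Bags containing all the roots and two consecutive chain variables give width $n+1$. For MAP, observe the last chain variable to be true. For MEU, let it pay one when true and zero otherwise. The optimal value is $1$ if the formula is unsatisfiable, and at most $1-1/Q$ if it is not.

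Run the reduction, guess a solution of its output, and compute the value $v$ of that solution. Accept if $\alpha v+\beta>1-1/(2Q)$. Some guess is accepted exactly when the formula is unsatisfiable. The time is $O(2^{\kappa'}N^a)$, where $\kappa'$ is the output width and $a\ge1$ depends only on the reduction.

In case (i) this time is $2^{(1-\eta)n}n^{O(k)}$. In case (ii), first pad the input with $\lceil2^{n/(2a)}\rceil$ isolated chance variables. For large $n$ we then have $g(N)\ge n+1$, so $\kappa'\le c_0$ and the time is $2^{n/2}n^{O(k)}$. Both bounds hold for every $k$, which contradicts NSETH. □

## 10 Conclusions

Translating between MAP and MEU need not cost any treewidth. For bounded cardinalities, a polynomial-time translation in either direction can save any prescribed constant, until the width reaches one (two for binary variables). For arbitrary cardinalities, direct constructions replace the overheads four and five of [14] by two and one. Polytrees can be mapped to polytrees in both directions.

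The reductions of Theorem 5 have large polynomial size and use long numbers. They do not give faster inference algorithms, and we make no claim that they preserve approximation ratios or tractable subclasses. The constructions of Secs. 5 and 6 are the ones suited to reusing solvers.

Three gaps remain in our results. When both the cardinalities and the width are unbounded, we decrease the width only in quasi-polynomial time. Polynomial-time savings that are unbounded but at most logarithmic in $N$ are neither achieved nor excluded. Finally, we do not reach width one with binary variables. Doing so would make MAP NP-hard in binary trees, where the experiments of [7] point towards tractability.
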